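\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{EC.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\nm}[1]{\|#1\|_\infty}

\title{Online Resource Allocation with Large Capacities:\\
Horizon-Free Sampling and the Exact Leading Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the online allocation of $d$ resources of normalized capacity $B$ to $T$ items drawn independently from a known distribution. Baxi et al.\ showed that single-sample online sampling optimization (OSO) earns a fraction $1-\varepsilon$ of the expected hindsight optimum once $B$ is of order $\varepsilon^{-2}\log(dT/\varepsilon)\log^3(1/\varepsilon)$. We show that $B\ge 81\varepsilon^{-2}\ln(d+1)$ suffices for the same algorithm, which is the optimal order. We then turn to the leading constant. A new re-solving policy loses at most a fraction $(c_\star+o(1))\sqrt{\ln(d+1)/B}$ whenever $d\le\sqrt B/\ln^2B$, where $c_\star=0.6700\ldots$ solves an explicit equation. As $d\to\infty$, no policy has a smaller constant. Rounding the fluid relaxation gives the constant $\sqrt2$, and no comparison with that relaxation can give less. Some restriction on $d$ is necessary: when $\ln B\ll\ln d\ll B$, the optimal constant is exactly $\sqrt2$.
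\end{abstract}

\section{Introduction}

A data center must place each incoming rack without knowing later demand, subject to many space, power and cooling limits. \citet{baxi} model this task as online resource allocation with independent and identically distributed (i.i.d.) arrivals. Their single-sample OSO algorithm simulates one future in each period, optimizes as if that future were certain, and implements the current decision. Their main theorem states that, for $\varepsilon\le0.001$, OSO earns at least $(1-\varepsilon)\E[\OPT]$ provided that
\begin{equation}\label{eq:old}
B\ \ge\ 1024\,\varepsilon^{-2}\log(2dT/\varepsilon)\log^3(1/\varepsilon).
\end{equation}
Here $\OPT$ is the hindsight optimum, $d$ the number of resources, $T$ the horizon, and $B$ the smallest ratio of a capacity to the requirement of one item.

Two questions remain. The first is whether OSO needs the dependence on $T$ and the logarithms of $1/\varepsilon$, since other algorithms lose only a fraction $O(\sqrt{\log(2d)/B})$. The second is how small the loss of any algorithm can be. To our knowledge, only its order was known. The leading constant matters because the capacity needed for a given accuracy is proportional to its square.

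Our contributions are as follows.
\begin{itemize}
\item[--] \emph{A horizon-free guarantee for OSO.} The unmodified algorithm loses at most $9\sqrt{\ln(d+1)/B}$, for all $d$, $T$ and $B$ (Theorem~\ref{thm:oso}).
\item[--] \emph{A policy that improves on every fluid-based guarantee.} Paced re-solving loses at most $(c_\star+o(1))\sqrt{\ln(d+1)/B}$ when $d\le\sqrt B/\ln^2B$, with $c_\star=0.6700\ldots$ (Theorem~\ref{thm:pr}). Against the fluid relaxation, the best possible constant is $\sqrt2$ (Proposition~\ref{prop:fluid}).
\item[--] \emph{Matching lower bounds.} The constant $c_\star$ is optimal among all online policies as $d\to\infty$ (Theorem~\ref{thm:sharp}). When $d$ is superpolynomial in $B$, the optimal constant becomes $\sqrt2$ (Theorem~\ref{thm:many}).
\end{itemize}

\section{Literature Review}

\subsubsection*{Large-capacity allocation.}
For i.i.d.\ arrivals with small rewards and requirements, \citet{devanur} obtain a loss $O(\varepsilon)$ with $B$ of order $\varepsilon^{-2}\log(d/\varepsilon)$. They also show that order $\varepsilon^{-2}\log d$ is necessary even for a known distribution, taking the fluid relaxation as their benchmark. In random order, \citet{agrawal} prove a lower bound of that order and \citet{kesselheim} attain it; see also \citet{ad} and \citet{gupta}. With a known distribution, the folklore policy that rounds the fluid solution has leading constant $\sqrt2$ (Lemma~\ref{lem:static} gives a proof). This is the best constant that we know of for the general problem. Our results concern known i.i.d.\ distributions and do not cover random order.

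\subsubsection*{Sampling and re-solving.}
Besides OSO, simulated futures are used by \citet{chen} in matching and by \citet{besbes} in resource allocation. \citet{ghuge} handle non-identical distributions with one sample from each, and \citet{faw} reduce the required capacity in that model to order $\varepsilon^{-2}\log(d/\varepsilon)$. Under structural assumptions on the distribution, re-solving gives regret $o(\sqrt T)$ \citep{reiman} or even bounded regret \citep{vera}. These bounds depend on the instance, and \citet{besbes} show that regret can approach $\sqrt T$ with a single resource. Our bounds are uniform over distributions.

\subsubsection*{Techniques.}
The proof of Theorem~\ref{thm:oso} keeps the exchangeability argument of \citet{baxi} and adapts their recursion for moment-generating functions. The correction step of our policy biases a coin according to an inner product with the accumulated error, as the self-balancing walk of \citet{alweiss} does. Our Gaussian coupling is of the type introduced by \citet{yurinskii}, and we prove it by Lindeberg's method.

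\section{The Online Resource Allocation Problem}

\subsection{Problem Statement and Notation}

There are $d$ resources with capacities $b_k>0$ and a finite set $\mathcal J$ of supply nodes. Item $t\in\{1,\dots,T\}$ is $\xi^t=(r^t_j,A^t_j)_{j\in\mathcal J}$. Assigning it to $j$ earns $r^t_j\ge0$ and consumes $A^t_j\in\R^d_+$. Rejection is an additional option with zero reward and zero consumption. The items are i.i.d.\ with law $\mathcal D$ and integrable rewards. A policy knows $\mathcal D$, $T$ and $b$, decides irrevocably upon each arrival, and may never exceed a capacity. Its reward is $\ALG$, and $\OPT$ is the best reward of a feasible integer assignment in hindsight. We assume $\E[\OPT]>0$.

An instance has \emph{normalized capacity $B$} if $b_k\ge B\,A^t_{jk}$ almost surely for all $j,k$. Multiplying constraint $k$ by $B/b_k$, we may then assume $b=B\one$ and $A^t_j\in[0,1]^d$. The optimal worst-case loss is
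\[
\varepsilon^\star(d,B)=\sup_{\text{instances}}\ \inf_{\text{policies}}\Big(1-\frac{\E[\ALG]}{\E[\OPT]}\Big),
\]
where the supremum is over all instances with $d$ resources and normalized capacity $B$. Throughout,
\[
L=\ln(d+1),\qquad \omega=\sqrt{BL},\qquad \phi(x)=\max\{0,x_1,\dots,x_d\}.
\]
Inequalities between vectors are componentwise.

\subsection{The Fluid Relaxation}

Attach an independent uniform seed to each item. A \emph{rule} $\pi$ maps an item and its seed to an option, with reward $r_\pi$ and consumption $A_\pi$. Let $f(\lambda,\xi)=\max_j(r_j-\lambda\cdot A_j)\ge0$, where the maximum includes rejection. For $y$ with positive entries, the fluid value is
\begin{equation}\label{eq:fluid}
V(y)=\max_\pi\{T\,\E r_\pi:\ T\,\E A_\pi\le y\}=\min_{\lambda\ge0}\{\lambda\cdot y+T\,\E f(\lambda,\xi)\}.
\end{equation}
This is Lagrangian duality: the attainable pairs $(\E r_\pi,\E A_\pi)$ form a compact convex set, and rejection is strictly feasible. By complementary slackness, an optimal rule almost surely maximizes $r_j-\lambda\cdot A_j$ for any optimal $\lambda$. Averaging the hindsight solution shows that $\E[\OPT]\le V(B\one)$.

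We scale rewards so that $V(B\one)=B$. We fix an optimal rule $\pi^0$ for $V(B\one)$, called the \emph{base rule}, and write $\mu=T\,\E A_{\pi^0}\le B\one$.

\section{Sampling and Paced Re-solving}

\subsection{The Algorithms}

Algorithm~\ref{alg:oso} restates single-sample OSO. The random shuffle breaks ties symmetrically. It plays the role of the equivariant solver that \citet{baxi} assume.

\begin{algorithm}[ht]
\caption{Single-sample OSO \citep{baxi}.}\label{alg:oso}
For $t=1,\dots,T$:
\begin{itemize}
\item[] \textbf{Observe and sample:} Observe $\xi^t$ and draw $T-t$ fresh items from $\mathcal D$.
\item[] \textbf{Optimize:} Shuffle these $T-t+1$ items uniformly. Use a fixed solver to compute an optimal integer assignment of them within the remaining capacities.
\item[] \textbf{Implement:} Give $\xi^t$ its option in this assignment.
\end{itemize}
\end{algorithm}

Our second policy is based on the following observation. Over the horizon, the consumption of the base rule deviates from its mean by a random vector $N$ with entries of order $\sqrt B$. Even the hindsight optimum must pay for this deviation: its expected value is essentially at most $\E V(B\one-N)$. Since $V$ is concave, a policy can operate at a shifted capacity $B\one-v$ at no cost relative to hindsight, as long as $v$ is distributed like a scaled-down copy of $N$. We use such shifts to cancel as much of $N$ as is possible without seeing the future. The fraction that remains will be
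\[
\kappa=0.47376\ldots,\quad\text{the root in $(0,\tfrac12)$ of}\quad 1-2\kappa=e^{-2-2\kappa}.
\]
We set $c_\star=\sqrt2\,\kappa=0.6700\ldots$

To define the shifts, put $c=1/(2\kappa)-1$. The increasing map $z\mapsto\int_0^z\frac{u\,du}{2(u+c)^2}$ sends $1$ to $\frac12[-\ln(1-2\kappa)-2\kappa]=1$. Let $Q:[0,1]\to[0,1]$ be its inverse, and let $g=2(Q+c)$. For an integer $m$, let $I_j=[\frac{j-1}m,\frac jm]$ and
\begin{equation}\label{eq:h}
h_{\ell j}=m^2\int_{I_j}g(x)\,dx\int_{I_\ell}\frac{dx}{Q(x)},\qquad 1\le j<\ell\le m .
\end{equation}

Algorithm~\ref{alg:pr} assumes that $T>B$ and that $m^3$ divides $T$. If $T\le B$, no constraint binds and we give each item its best option. Otherwise, we round $T$ down to a multiple of $m^3$ and reject the leftover items.

\begin{algorithm}[ht]
\caption{Paced re-solving (PR) with $m\ge4$ phases.}\label{alg:pr}
Set $\delta=1/m^2$, $n=T/m$, $n_1=(1-\delta)n$ and $n_2=\delta n$. Split the horizon into $m$ phases of $n$ periods. Record $N^j=\sum_{t\in\text{phase }j}(A^t_{\pi^0}-\mu/T)$, whichever options are actually used.

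For $\ell=1,\dots,m-1$:
\begin{itemize}
\item[] \textbf{Shift:} Let $v^\ell=\sum_{j<\ell}h_{\ell j}N^j$. Round each coordinate to the nearest integer in $[-\delta B,\delta B]$ to get $\hat v^\ell$. Let $y^\ell=B\one-\hat v^\ell$.
\item[] \textbf{Optimize:} Find an optimal rule $\pi^\ell$ for $V(y^\ell)$. Let $D=A_{\pi^\ell}-A_{\pi^0}$, and compute $\bar D=\E D$ and $\Sigma=\E[DD^\top]$ over a fresh item.
\item[] \textbf{Implement:} Use $\pi^\ell$ for $n_1$ periods. Let $Z$ be the sum of $D^t-\bar D$ over these periods.
\item[] \textbf{Correct:} In each of the next $n_2$ periods, let $w_t=(D^t)^\top\Sigma^+Z/n_2$, where $\Sigma^+$ is the pseudoinverse. Let $\rho_t$ be the projection of $\frac12-w_t$ onto $[0,1]$. Use $\pi^\ell$ with probability $\rho_t$, and $\pi^0$ otherwise.
\end{itemize}
In phase $m$, use $\pi^0$. If at any time the consumption of some resource exceeds $B-1$, reject all later items.
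\end{algorithm}

The correction step deals with degeneracy. The rule $\pi^\ell$ can differ from $\pi^0$ on most items even when $y^\ell$ is close to $B\one$. It then creates a new deviation $Z$, as large as the one it is meant to cancel. Choosing between the two rules item by item removes most of $Z$ in a short time.

\subsection{Theoretical Results}

\subsubsection*{Single-sample OSO.}
Our first result replaces condition~\eqref{eq:old}.

\begin{theorem}\label{thm:oso}
On every instance with normalized capacity $B$, single-sample OSO satisfies
\[
\E[\ALG]\ \ge\ \Big(1-9\sqrt{\ln(d+1)/B}\Big)\,\E[\OPT].
\]
In particular, it earns at least $(1-\varepsilon)\E[\OPT]$ whenever $B\ge81\,\varepsilon^{-2}\ln(d+1)$.
\end{theorem}

Thus OSO is asymptotically optimal whenever $B/\ln(d+1)\to\infty$, however long the horizon. The proof (Section~\ref{ec:oso}) bounds the loss in each period by the expected largest overconsumption. This avoids a union bound over periods.

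\subsubsection*{The exact constant.}
The next two theorems are our main results.

\begin{theorem}\label{thm:pr}
There is an absolute constant $C$ such that the following holds for every $m\ge4$ and all $B\ge B_0(m)$. On every instance with normalized capacity $B$ and $1\le d\le\sqrt B/\ln^2B$ resources, PR satisfies
\[
\E[\ALG]\ \ge\ \Big(1-\Big(c_\star+\frac C{\sqrt m}\Big)\sqrt{\frac{\ln(d+1)}B}\Big)\,\E[\OPT].
\]
\end{theorem}

The proof (Section~\ref{ec:pr}) has four steps: (i) the weights leave a fraction $\kappa$ of the deviation uncancelled (Lemma~\ref{lem:weights}); (ii) the hindsight optimum pays for a full deviation (Lemma~\ref{lem:opt}); (iii) the shifts cost no more than that (Lemma~\ref{lem:shift}); and (iv) each phase delivers its planned reward and consumption (Lemma~\ref{lem:phase}).

\begin{theorem}\label{thm:sharp}
If $d\to\infty$ and $B\to\infty$ with $d\le\sqrt B/\ln^2B$, then
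\[
\varepsilon^\star(d,B)=(c_\star+o(1))\sqrt{\frac{\ln d}B}.
\]
\end{theorem}

In the hard instance (Section~\ref{ec:sharp}), each item can slightly reduce its use of some resources at no cost. In hindsight, this flexibility absorbs almost all of the deviation. An online policy must spend it before learning which resources need it.

\subsubsection*{Many resources.}
A restriction on $d$ cannot be removed from Theorem~\ref{thm:pr}.

\begin{theorem}\label{thm:many}
If $B\to\infty$, $d\ge B^3$ and $\ln d=o(B)$, then
\[
(1-o(1))\sqrt{\frac{2\ln(d/B^2)}B}\ \le\ \varepsilon^\star(d,B)\ \le\ (1+o(1))\sqrt{\frac{2\ln d}B}.
\]
If also $\ln d/\ln B\to\infty$, then $\varepsilon^\star(d,B)=(\sqrt2+o(1))\sqrt{\ln d/B}$.
\end{theorem}

The proof is in Section~\ref{ec:many}.

\subsubsection*{Discussion.}
Guarantees for this problem are commonly proved by comparison with the fluid value. Theorem~\ref{thm:pr} cannot be obtained in that way.

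\begin{proposition}\label{prop:fluid}
In the regime of Theorem~\ref{thm:sharp}, there are instances on which every policy earns at most a fraction $1-(\sqrt2-o(1))\sqrt{\ln d/B}$ of the fluid value.
\end{proposition}

In that regime, the capacity needed for a loss $\varepsilon$ is asymptotically $2\varepsilon^{-2}\ln d$ against the fluid value. Against the hindsight optimum it is $c_\star^2\,\varepsilon^{-2}\ln d\approx0.449\,\varepsilon^{-2}\ln d$, about $4.46$ times less. The two algorithms use different information. OSO needs only a sampler, whereas PR solves $m$ fluid problems and computes moments under $\mathcal D$. We do not claim that OSO attains $c_\star$. Also, Theorem~\ref{thm:oso} holds at every finite size, whereas the other results are asymptotic.

\section{Conclusion}

Single-sample OSO attains the optimal order of loss at every horizon. The optimal leading constant is $0.6700\ldots$ when the number of resources grows but stays slightly below $\sqrt B$. It is $\sqrt2$ when that number is superpolynomial and subexponential in $B$.

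The exact constant between these regimes remains open, as does its value for each fixed $d$. Our hard instances use many supply nodes, so the constant may be smaller for multi-dimensional knapsack. It would also be useful to attain $c_\star$ with one sample path per period.

\newpage
\setcounter{section}{0}\renewcommand{\thesection}{EC.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{EC.\arabic{equation}}
\begin{center}\Large Electronic Companion\end{center}

We write $\psi(\theta)=e^\theta-1-\theta$. The proofs use a maximal inequality (Lemma~\ref{lem:max}) and a Gaussian coupling (Lemma~\ref{lem:couple}), both proved in Section~\ref{ec:tools}.

\section{Proof of Theorem~\ref{thm:oso}}\label{ec:oso}

\subsection{Lemma~\ref{lem:static}: value of the remaining capacity}

\begin{lemma}\label{lem:static}
Let $1\le n\le T$, $\beta=nB/T$ and $b'\in\R^d_+$. Given $n$ items and capacities $b'$, some online policy has expected reward at least
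\[
\beta-\phi(\beta\one-b')-\sqrt{2\beta L}-L-1 .
\]
\end{lemma}

\begin{proof}
Let $X^t=\sum_{u\le t}(A^u_{\pi^0}-\mu/T)$. Let $\tau$ be the first $t\ge0$ at which some coordinate $k$ of $\sum_{u\le t}A^u_{\pi^0}$ exceeds $b'_k-1$, capped at $n$. Using $\pi^0$ in periods $1,\dots,\tau$ is feasible. By Wald's identity, it earns $(B/T)\E\tau$.

If $\tau<n$, then $b'_k-1<\tau B/T+X^\tau_k$ for some $k$. So in all cases
\[
\tau B/T\ge\beta-\phi(\beta\one-b')-1-\phi(X^\tau).
\]
Since $\phi(X^t)$ is a submartingale, Lemma~\ref{lem:max} gives $\E\phi(X^\tau)\le\E\phi(X^n)\le\sqrt{2\beta L}+L$.
\end{proof}

\subsection{Lemma~\ref{lem:pace}: OSO stays close to a constant pace}

Let $S^t$ be the consumption of OSO in the first $t$ periods, and let $Y^t=S^t-(tB/T)\one$.

\begin{lemma}\label{lem:pace}
For $0\le t<T$ and $\beta=(T-t)B/T$, we have $\E\phi(Y^t)\le2\sqrt{\beta L}+L$.
\end{lemma}

\begin{proof}
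Condition on the history before period $u\le t$. The $T-u+1$ items passed to the solver, together with their assigned options, are exchangeable. Their total consumption is at most $B\one-S^{u-1}$. So the conditional mean consumption of resource $k$ in period $u$ is at most
\[
\frac{B-S^{u-1}_k}{T-u+1}=\frac BT-\frac{Y^{u-1}_k}{T-u+1}.
\]
For $X\in[0,1]$ and $\theta\ge0$, we have $\E e^{\theta X}\le\exp((e^\theta-1)\E X)$. Hence, for $\theta_u\ge0$,
\[
\E e^{\theta_uY^u_k}\le e^{(B/T)\psi(\theta_u)}\,\E e^{\theta_{u-1}Y^{u-1}_k},
\qquad\text{where }\theta_{u-1}=\theta_u-\frac{e^{\theta_u}-1}{T-u+1}.
\]
Start from $\theta_t=\theta\in(0,1)$ and let $n=T-t$. We have $T-u+1\ge2$, and $x\le e^x-1\le2x$ on $[0,1]$. Therefore $0\le\theta_{u-1}\le\theta_u(T-u)/(T-u+1)$, which gives $\theta_u\le\theta n/(T-u)$. Since $\psi(a\theta)\le a^2\psi(\theta)$ for $a\in[0,1]$,
\[
\ln\E e^{\theta Y^t_k}\le\frac BT\,\psi(\theta)\,n^2\sum_{i\ge n}i^{-2}\le2\beta\,\psi(\theta).
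\]
Lemma~\ref{lem:max} completes the proof.
\end{proof}

\subsection{Completing the proof}

Consider the period with $n$ items left, including the current one, and put $\beta=nB/T$. The remaining capacity is $\beta\one-Y^{T-n}$. By exchangeability, the conditional expected reward of the period is $1/n$ times the expected hindsight optimum of $n$ items with that capacity. Let $z=\sqrt{L/\beta}$. By Lemmas~\ref{lem:static} and~\ref{lem:pace}, the expected reward is at least
\[
\frac1n\Big(\beta-(2+\sqrt2)\sqrt{\beta L}-2L-1\Big)\ \ge\ \frac BT\big(1-3.5z-3.5z^2\big),
\]
where we used $L\ge\ln2$. For $z\le2/9$, this is at least $(B/T)(1-4.5z)$. For $z>2/9$, the same lower bound holds because rewards are nonnegative. Summing over $n$ and using $\sum_{n\le T}n^{-1/2}\le2\sqrt T$ gives $\E[\ALG]\ge B-9\sqrt{BL}$. The theorem follows because $\E[\OPT]\le B$ and $\ALG\ge0$.\qed

\section{Proof of Theorem~\ref{thm:pr}}\label{ec:pr}

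\subsection{Preliminaries}

In this section, $O(\cdot)$ hides absolute constants. The notation $o(\cdot)$ refers to $B\to\infty$ with $m$ fixed, uniformly over instances with $d\le\sqrt B/\ln^2B$. In particular, $L$, $d\ln B$ and $(dB)^{1/3}\sqrt L$ are all $o(\omega)$.

Restricting a hindsight solution to a random subset of $T'$ items shows that the expected optimum for horizon $T'\le T$ is at least $(T'/T)\E[\OPT]$. When $T>B$, rounding the horizon therefore loses a fraction at most $m^3/B=o(\sqrt{L/B})$. We assume from now on that $m^3$ divides $T$.

For $y\in[B/2,3B/2]^d$, we have $V(y)\le3B/2$, because applying a feasible rule with probability $2/3$ makes it feasible for $B\one$. An optimal $\lambda$ in~\eqref{eq:fluid} satisfies $\lambda\cdot y\le V(y)$, so $\|\lambda\|_1\le3$. In the same way, an optimal $\lambda^0$ for $B\one$ has $\|\lambda^0\|_1\le1$. Define, for all $y\in\R^d$,
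\[
\widehat V(y)=\min\{\lambda\cdot y+T\,\E f(\lambda,\xi):\ \lambda\ge0,\ \|\lambda\|_1\le3\}.
\]
This function is concave and $3$-Lipschitz for $\nm\cdot$. It equals $V$ on $[B/2,3B/2]^d$. Let
\[
N=\sum_{j=1}^mN^j,\qquad W=\E\widehat V(B\one-N).
\]
By Jensen's inequality, $W\le B$.

The vectors $N^j$ are i.i.d., with coordinate variances at most $B/m$. Applying Lemma~\ref{lem:couple} to each phase gives i.i.d.\ centered Gaussian vectors $G^j$ with the same covariance and
\begin{equation}\label{eq:couple}
\E\nm{N^j-G^j}=o(\omega).
\end{equation}
Let $G=\sum_jG^j$. Then $\E\nm G^2=O(\omega^2)$ and $\E\nm N=O(\omega)$ for large $B$.

\subsection{Lemma~\ref{lem:weights}: the weights leave a fraction $\kappa$ uncancelled}

\begin{lemma}\label{lem:weights}
For $x\in[0,1]$,
\begin{equation}\label{eq:ident}
\int_0^xg^2=Q(x)^2,\qquad \int_x^1\frac1Q=\frac1{g(x)}-\kappa,\qquad \int_0^1(g-Q)=\kappa .
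\end{equation}
Moreover, with $e_j=1-\frac1m\sum_{\ell=j+1}^mh_{\ell j}$,
\[
\frac1m\sum_{j<\ell}h_{\ell j}^2\le1\quad\text{for all }\ell,
\qquad\Big(\frac1m\sum_{j=1}^me_j^2\Big)^{1/2}\le\kappa+\sqrt{3/m}.
\]
\end{lemma}

\begin{proof}
Substitute $u=Q(x)$, so that $dx=u\,du/(2(u+c)^2)$ and $g=2(u+c)$. The three integrands become
\[
2u,\qquad \frac1{2(u+c)^2},\qquad \frac12\Big(1-\frac{c^2}{(u+c)^2}\Big).
\]
Integrating and using $\kappa=1/(2(1+c))$ gives~\eqref{eq:ident}.

Let $\bar g_j=m\int_{I_j}g$. By Jensen's inequality, $\frac1m\sum_{j\le i}\bar g_j^2\le Q(i/m)^2$. Since $Q$ increases, $h_{\ell j}\le\bar g_j/Q((\ell-1)/m)$. This proves the bound on the weights.

By the second identity, $e_j=\kappa\bar g_j+x_j$, where $x_j=1-\bar g_j/g(j/m)$. Since $g$ increases, $x_j\in[0,1]$ and
\[
x_j^2\le x_j\le\ln\frac{g(j/m)}{g((j-1)/m)}.
\]
So $\sum_jx_j^2\le\ln(1+1/c)=2+2\kappa<3$. The triangle inequality gives the last claim.
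\end{proof}

\subsection{Lemma~\ref{lem:opt}: the hindsight optimum pays for the deviation}

\begin{lemma}\label{lem:opt}
$\E[\OPT]\le W+O(\delta\omega)+o(\omega)$.
\end{lemma}

\begin{proof}
Let $\zeta(\lambda,\xi)=f(\lambda,\xi)-r_{\pi^0}+\lambda\cdot A_{\pi^0}\ge0$ and $\Gamma(\lambda)=T\,\E\zeta(\lambda,\xi)$. Complementary slackness gives $r_j-r_{\pi^0}\le\lambda^0\cdot(A_j-A_{\pi^0})$ for every option $j$. Hence $\zeta(\lambda,\xi)\le\|\lambda-\lambda^0\|_1$. For every $\lambda\ge0$, the definitions and weak duality give
\begin{align}
\lambda\cdot(B\one-N)+T\,\E f(\lambda,\xi)&=B+\lambda\cdot(B\one-\mu-N)+\Gamma(\lambda),\label{eq:pop}\\
\OPT\le\lambda\cdot B\one+\sum_tf(\lambda,\xi^t)&=\sum_tr^t_{\pi^0}+\lambda\cdot(B\one-\mu-N)+\sum_t\zeta(\lambda,\xi^t).\label{eq:emp}
\end{align}

Take a minimizer in $\widehat V(B\one-N)$ and round its coordinates up to multiples of $1/B$. The result $\hat\lambda$ lies in a deterministic set $\Lambda$ of at most $(3B+2)^d$ vectors, each of $\ell_1$ norm at most $4$. The function $f$ is nonincreasing in $\lambda$, and $B\one-N\le2B\one$. So rounding increases~\eqref{eq:pop} by at most $2d$:
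\begin{equation}\label{eq:round}
B+\hat\lambda\cdot(B\one-\mu-N)+\Gamma(\hat\lambda)\le\widehat V(B\one-N)+2d .
\end{equation}
Since $\mu\le B\one$ and $\widehat V(B\one-N)\le B+3\nm N$, this implies $\Gamma(\hat\lambda)\le7\nm N+2d$.

Fix $\lambda\in\Lambda$. Then $\zeta(\lambda,\xi)/5\in[0,1]$ and $e^\delta-1\le\delta(1+\delta)$, so
\[
\E\exp\Big(\frac\delta5\Big[\sum_t\zeta(\lambda,\xi^t)-(1+\delta)\Gamma(\lambda)\Big]\Big)\le1 .
\]
Let $\Xi$ be the maximum of the bracketed expression over $\Lambda$. By Jensen's inequality, $\E\,\Xi\le(5/\delta)\ln|\Lambda|=o(\omega)$. Combining~\eqref{eq:emp} at $\hat\lambda$ with~\eqref{eq:round} gives
\[
\OPT\le\sum_tr^t_{\pi^0}-B+\widehat V(B\one-N)+2d+\delta\,\Gamma(\hat\lambda)+\Xi .
\]
Take expectations and use $\E\sum_tr^t_{\pi^0}=B$.
\end{proof}

\subsection{Lemma~\ref{lem:shift}: the shifts cost no more than the deviation}

We define $v^m=\sum_{j<m}h_{mj}N^j$ for the analysis, although PR does not use it.

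\begin{lemma}\label{lem:shift}
For $\ell\le m$, we have $\E\nm{v^\ell}=O(\omega)+o(\omega)$. For $\ell<m$, we also have $\E\nm{v^\ell-\hat v^\ell}=o(\omega)$ and $\E V(y^\ell)\ge W-o(\omega)$.
\end{lemma}

\begin{proof}
Let $\tilde v=\sum_{j<\ell}h_{\ell j}G^j$. By~\eqref{eq:couple}, $\E\nm{v^\ell-\tilde v}=o(\omega)$. By Lemma~\ref{lem:weights}, $\tilde v$ has the law of $aG$ for some $a\in[0,1]$. This proves the first claim. The second follows from
\[
\nm{v^\ell-\hat v^\ell}\le1+(\nm{v^\ell}-\delta B)^+\le1+\nm{v^\ell-\tilde v}+\frac{\nm{\tilde v}^2}{\delta B}.
\]
Concavity and Jensen's inequality give
\[
\E\widehat V(B\one-aG)\ge a\,\E\widehat V(B\one-G)+(1-a)\widehat V(B\one)\ge\E\widehat V(B\one-G).
\]
Since $\widehat V$ is $3$-Lipschitz, the left side is $\E V(y^\ell)+o(\omega)$ and the right side is $W+o(\omega)$.
\end{proof}

\subsection{Lemma~\ref{lem:phase}: each phase follows its plan}

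The \emph{unstopped run} is Algorithm~\ref{alg:pr} without its final rejection rule.

\begin{lemma}\label{lem:phase}
In each phase $\ell<m$, the unstopped run has expected reward at least $W/m-o(\omega)$. Its consumption in that phase is at most
\[
\frac Bm\one+N^\ell-\frac{v^\ell}m+R^\ell,\qquad\text{where }\ \E\nm{R^\ell}=O(m^{-3/2}\omega)+o(\omega).
\]
\end{lemma}

\begin{proof}
Condition on the history before the phase, which fixes $\pi^\ell$, $\bar D$ and $\Sigma$. The vector $D$ lies almost surely in the range of $\Sigma$, and so does $Z$. Also $\E Z=0$ and $\E[Z^\top\Sigma^+Z]\le n_1d$, because $\mathrm{Cov}(D)\preceq\Sigma$. The items of the correction periods are independent of $Z$. So, for any such period $t$,
\begin{equation}\label{eq:w}
n_2\,\E[w_tD^t\mid Z]=\Sigma\Sigma^+Z=Z,\qquad n_2\,\E w_t^2=\frac{\E[Z^\top\Sigma^+Z]}{n_2}\le\frac d\delta .
\end{equation}
The projection error satisfies $|\rho_t-(\frac12-w_t)|=(|w_t|-\frac12)^+\le w_t^2$.

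\emph{Consumption.} Let $\chi_t$ indicate that $\pi^\ell$ is used in correction period $t$. By~\eqref{eq:w},
\[
\sum_t\chi_tD^t=\frac{n_2}2\bar D-Z+E_1+E_2,
\]
where the sum is over correction periods and
\[
E_1=\sum_t\big(\chi_tD^t-\E[\chi_tD^t\mid Z]\big),\qquad E_2=n_2\,\E\big[(\rho_t-\tfrac12+w_t)D^t\mid Z\big].
\]
Since $\nm{D^t}\le1$, we have $\E\nm{E_2}\le d/\delta$. Given $Z$, the summands of $E_1$ are independent, centered and bounded by $2$ in each coordinate. Their total variance in coordinate $k$ is at most
\[
n_2\,\E D_k^2\le n_2(y^\ell_k+\mu_k)/T\le3\delta B/m .
\]
Lemma~\ref{lem:max}, applied to $\pm E_1/2$, gives $\E\nm{E_1}=O(m^{-3/2}\omega+L)$.

The first $n_1$ periods consume $n_1\bar D+Z$ more than the base rule would. So $Z$ cancels, and the phase consumes
\[
\mu/m+N^\ell+(1-\delta/2)\,n\bar D+E_1+E_2 .
\]
We have $n\bar D\le(B\one-\mu-\hat v^\ell)/m$ and $B\one-\mu\ge0$. The claimed bound therefore holds with
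\[
R^\ell=\frac{v^\ell-\hat v^\ell}m+\frac{\delta\hat v^\ell}{2m}+E_1+E_2 ,
\]
and Lemma~\ref{lem:shift} bounds the unconditional expectations of the first two terms.

\emph{Reward.} Let $\Delta=r_{\pi^\ell}-r_{\pi^0}$, and let $\lambda^\ell$ be optimal in~\eqref{eq:fluid} for $y^\ell$. Complementary slackness gives $\lambda^\ell\cdot D\le\Delta\le\lambda^0\cdot D$. Hence $|\Delta|\le3$, even if rewards are unbounded. Moreover, $T\,\E\Delta=V(y^\ell)-B$, and $\E[w_t\Delta^t]=0$ because $\E Z=0$. The conditional expected reward of the phase is thus
\[
\frac Bm+n_1\E\Delta+n_2\,\E[\rho_t\Delta^t]\ \ge\ \frac Bm+\Big(1-\frac\delta2\Big)\frac{V(y^\ell)-B}m-\frac{3d}\delta .
\]
Take expectations, and use Lemma~\ref{lem:shift} and $W\le B$.
\end{proof}

\subsection{Completing the proof}

Phase $m$ of the unstopped run earns $B/m\ge W/m$ in expectation. By Lemma~\ref{lem:phase}, the whole unstopped run earns at least $W-o(\omega)$.

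Let $S^t$ now be the cumulative consumption of the unstopped run. Let $\tau$ be the first $t$ with $\max_kS^t_k>B-1$, capped at $T$. PR follows the unstopped run through period $\tau$ and rejects afterwards, so it is feasible. The event $\{t>\tau\}$ is determined before period $t$. Given the past, the unstopped run has mean reward $B/T$ in each period of phase $m$, and at most $(V(y^\ell)+B)/T\le3B/T$ in each period of a phase $\ell<m$. So stopping costs at most
\begin{equation}\label{eq:stop}
3B\,\PP(\tau\le T-n)+\frac BT\,\E\big[(T-\tau)\,1\{\tau>T-n\}\big].
\end{equation}

\emph{Stopping before the last phase.} The conditional mean consumption of a resource is at most $(2+\delta)B/T$ in a correction period, and at most $(1+\delta)B/T$ in any other period. Over the first $m-1$ phases, these bounds sum to $(1-\frac1m)(1+2\delta)B\le(1-\frac1{2m})B$. Hence
\[
\E e^{\theta S^{T-n}_k}\le\exp\Big((e^\theta-1)\Big(1-\frac1{2m}\Big)B\Big).
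\]
Markov's inequality with $\theta=1/(4m)$ and a union bound give $\PP(\tau\le T-n)\le2d\,e^{-B/(16m^2)}$. The first term of~\eqref{eq:stop} is therefore $o(\omega)$.

\emph{Stopping in the last phase.} For $t\ge T-n$, define the martingale
\[
Y^t=S^{T-n}-\Big(1-\frac1m\Big)B\one+\sum_{T-n<u\le t}\Big(A^u_{\pi^0}-\frac\mu T\Big).
\]
Then $S^t\le(tB/T)\one+Y^t$. On the event $\tau>T-n$, this gives $(T-\tau)B/T\le1+\phi(Y^\tau)$. By optional stopping at $\max\{\tau,T-n\}$, the second term of~\eqref{eq:stop} is at most $1+\E\phi(Y^T)$. Summing Lemma~\ref{lem:phase} over the phases yields
\[
Y^T\le\sum_{j=1}^me_jN^j+\frac{v^m}m+\sum_{\ell<m}R^\ell .
\]
By Lemma~\ref{lem:weights}, the Gaussian vector $\sum_je_jG^j$ has coordinate variances at most $(\kappa+\sqrt{3/m})^2B$. The Gaussian maximal inequality, \eqref{eq:couple}, and Lemmas~\ref{lem:shift} and~\ref{lem:phase} now give
\[
\E\phi(Y^T)\le\sqrt2\,\kappa\,\omega+O(\omega/\sqrt m)+o(\omega).
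\]

Together with Lemma~\ref{lem:opt}, we obtain
\[
\E[\OPT]-\E[\ALG]\le\big(c_\star+O(m^{-1/2})+o(1)\big)\,\omega .
\]
Lemma~\ref{lem:static} gives $\E[\OPT]\ge(1-o(1))B$. Divide by $\E[\OPT]$, and choose $B_0(m)$ so that the $o(1)$ terms are at most $m^{-1/2}$.\qed

\section{Proofs of Theorem~\ref{thm:sharp} and Proposition~\ref{prop:fluid}}\label{ec:sharp}

Theorem~\ref{thm:pr}, with $m$ arbitrarily large, gives the upper bound on $\varepsilon^\star$. We prove the lower bound.

\subsection{The instance}

Fix a prime $q$, an integer $m$ and $\alpha\in(0,1)$ such that $\kappa'=\kappa-(1-\alpha)-1/m$ is positive. Put $p=1/q$. Asymptotics refer to the regime of Theorem~\ref{thm:sharp} with these parameters fixed. We may assume $d=q^\nu$: leaving some resources unused changes $L$ by at most $\ln q$.

Let $T$ be the smallest multiple of $m$ with $s^2:=Tp(1-p)\ge B$. Then $s^2=(1+o(1))B$. Let $\eta=2s\sqrt L/T=o(1)$. The supply nodes are the vectors in
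\[
U=\Big\{u\in\mathbb Z^d_+:\ \sum_k\exp\big(u_k^2/(2s^2)\big)\le dL\Big\}.
\]
For large $d$, this set contains $0$. Its vectors have entries at most $s\sqrt{2\ln(dL)}\le\eta T$.

Identify the resources with the points of $\mathbb F_q^\nu$, and give each capacity $(p+\eta)T$. Item $t$ is a uniformly random affine hyperplane $H_t$. There are at most $2d$ hyperplanes, each with $pd$ points. Assigning the item to $u\in U$ earns $1$ and consumes
\[
\one_{H_t}+\eta\one-u/T\ \in\ [0,1+\eta]^d .
\]
Once $\eta\le p$, we have $pT/(1+\eta)\ge B$, so the instance has normalized capacity $B$. We work in these units and do not rescale.

Split the horizon into $m$ equal phases. Let $X^\ell=\sum_{t\in\text{phase }\ell}(\one_{H_t}-p\one)$ and $X=\sum_\ell X^\ell$. The covariance matrix of $X^\ell$ has diagonal entries $s^2/m$ and zero row sums. Its off-diagonal entries are equal by affine symmetry. So it equals $\frac{s^2}m\frac d{d-1}(I-\one\one^\top/d)$.

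Couple $X^\ell$ to a Gaussian vector with this covariance by Lemma~\ref{lem:couple}. Multiply that vector by $\sqrt{1-1/d}$ and add $z\one$, where $z\sim\mathcal N(0,s^2/(md))$ is independent. This produces
\[
G^\ell\sim\mathcal N\Big(0,\frac{s^2}mI\Big)\qquad\text{with}\qquad\E\nm{X^\ell-G^\ell}=o(\omega).
\]
Each $G^\ell$ depends only on the items of phase $\ell$ and on fresh randomness that the policy does not see. Let $G=\sum_\ell G^\ell\sim\mathcal N(0,s^2I)$.

\subsection{Lemma~\ref{lem:off}: hindsight serves almost every item}

\begin{lemma}\label{lem:off}
$\E[\OPT]\ge T-o(\omega)$.
\end{lemma}

\begin{proof}
Let $\tilde u_k=\lfloor\min\{G_k^+,s\sqrt{2L}\}\rfloor$. Integrating over $G_k\le0$, $0<G_k\le s\sqrt{2L}$ and $G_k>s\sqrt{2L}$ gives
\[
\E\exp\big(\tilde u_k^2/(2s^2)\big)\le\tfrac12+\sqrt{L/\pi}+\tfrac12 .
\]
By Markov's inequality, $\PP(\tilde u\notin U)\le(1+\sqrt L)/L=o(1)$. Put $u=\tilde u$ if $\tilde u\in U$, and $u=0$ otherwise. Assigning every item to $u$ exceeds each capacity by at most $\phi(X-u)$, and
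\[
\phi(X-u)\le\nm{X-G}+1+\sum_k(G_k-s\sqrt{2L})^++s\sqrt{2L}\;1\{\tilde u\notin U\}.
\]
The sum has expectation at most $ds\,e^{-L}\le s=o(\omega)$. Hence $\E\phi(X-u)=o(\omega)$.

Consider the linear program that assigns fractions of items to $u$ only. Taking the same fraction of every item shows that its value is at least $T-\phi(X-u)/p$. An optimal vertex has at most $d$ fractional coordinates. Rounding them down gives $\OPT\ge T-\phi(X-u)/p-d$, and $d=o(\omega)$.
\end{proof}

\subsection{Lemma~\ref{lem:on}: every policy rejects many items}

\begin{lemma}\label{lem:on}
Uniformly over policies, the number $M$ of rejected items satisfies $\E M\ge(\kappa'-o(1))\,s\sqrt{2L}/p$.
\end{lemma}

\begin{proof}
Put $Q_\ell=Q(\ell/m)$ and $\gamma_\ell=(Q_\ell^2-Q_{\ell-1}^2)^{1/2}$, so that $\sum_\ell\gamma_\ell^2=1$.

\emph{Resources with high demand.} Let
\[
K=\big\{k:\ G^\ell_k\ge\alpha\gamma_\ell\,s\sqrt{2L/m}\ \text{ for all }\ell\big\}.
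\]
The $\ell$th condition has probability $d^{-\alpha^2\gamma_\ell^2+o(1)}$, independently over $k$ and $\ell$. So $K$ is a binomial random subset with mean size $\bar k=d^{1-\alpha^2+o(1)}$. By Chernoff's inequality and a union bound over the hyperplanes, with probability $1-o(1)$,
\begin{equation}\label{eq:K}
|K|=(1+o(1))\,\bar k,\qquad\max_H|K\cap H|\le(1+o(1))\,p\bar k .
\end{equation}

\emph{Few of them receive large reductions.} Let $u^\ell$ be the average of the vectors chosen in phase $\ell$, counting a rejection as $0$. By convexity, $\sum_k\exp((u^\ell_k)^2/(2s^2))\le dL$. So the set
\[
F_\ell=\{k:\ u^\ell_k>Q_\ell\,s\sqrt{2L}\}
\]
always has size at most $dL\,e^{-Q_\ell^2L}=d^{1-Q_\ell^2+o(1)}$. Because the policy is online, $F_\ell$ is independent of $G^{\ell+1},\dots,G^m$. Keeping only the conditions of the later phases, we get
\[
\E|F_\ell\cap K|\le d^{1-Q_\ell^2-\alpha^2(1-Q_\ell^2)+o(1)}=\bar k\,d^{-(1-\alpha^2)Q_\ell^2+o(1)}=o(\bar k).
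\]
Hence, with probability $1-o(1)$, the set $K'=K\setminus\bigcup_\ell F_\ell$ also satisfies~\eqref{eq:K}.

By~\eqref{eq:ident} and the Cauchy--Schwarz inequality, $\gamma_\ell/\sqrt m\ge\int_{I_\ell}g$ and $\int_0^1g\le1$. Since $Q$ increases from $0$ to $1$, we have $\frac1m\sum_\ell Q_\ell\le\int_0^1Q+\frac1m$. Thus every $k\in K'$ satisfies
\begin{equation}\label{eq:excess}
G_k-\frac1m\sum_\ell u^\ell_k\ \ge\ s\sqrt{2L}\,\Big(\alpha\int_0^1g-\int_0^1Q-\frac1m\Big)\ \ge\ \kappa's\sqrt{2L}.
\end{equation}

\emph{Rejections must remove the excess.} The capacity constraint of resource $k$ is equivalent to
\[
X_k-\frac1m\sum_\ell u^\ell_k\ \le\ \sum_{t\text{ rejected}}\big(1\{k\in H_t\}+\eta\big).
\]
Average this over $k\in K'$. With probability $1-o(1)$, the right side is at most $(p+o(1))M$ by~\eqref{eq:K}. By~\eqref{eq:excess}, the left side is at least $\kappa's\sqrt{2L}-\nm{X-G}$. The lemma follows since $\E\nm{X-G}=o(\omega)$ and $M\ge0$.
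\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We have $\ALG=T-M$, $\OPT\le T$ and $s/(pT)=(1-p)/s$. By Lemmas~\ref{lem:off} and~\ref{lem:on}, every policy has loss at least
\[
\frac{\E M-o(\omega)}T\ \ge\ \big((1-p)\kappa'-o(1)\big)\sqrt{\frac{2L}B}.
\]
Taking $q$ and $m$ large and $\alpha$ close to $1$ brings $(1-p)\kappa'$ arbitrarily close to $\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fluid}]
Use the same construction with $m=1$ and the single supply node $u=0$; the quantity $\kappa'$ plays no role. Serving every item is feasible in expectation, so the fluid value is $T$. The set $K=\{k:G_k\ge\alpha s\sqrt{2L}\}$ satisfies~\eqref{eq:K} with probability $1-o(1)$. Averaging the capacity constraints over $K$ gives $\E M/T\ge((1-p)\alpha-o(1))\sqrt{2L/B}$. Take $q$ large and $\alpha$ close to $1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:many}}\label{ec:many}

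Lemma~\ref{lem:static} with $n=T$ and $b'=B\one$ gives $\varepsilon^\star\le\sqrt{2L/B}+(L+1)/B$. This is the upper bound.

For the lower bound, round $B$ up to an integer. Let $L'=\ln(d/B^2)$, so that $(1-o(1))\ln B\le L'=o(B)$. Fix an integer $q\ge2$ and $\alpha\in(0,1)$, and put $p=1/q$ and $T=qB$.

\emph{The instance.} Each item has a type drawn uniformly from $T^4$ types. Each resource has capacity $B$. There is one supply node for each set $P$ of $T$ types. For each $P$ and each resource $k$, we fix a subset $C_{P,k}\subset P$ of size $B$, to be chosen below. Assigning type $i\in P$ to $P$ earns $1$ and consumes one unit of each resource $k$ with $i\in C_{P,k}$. Assigning $i\notin P$ to $P$ is the same as rejection.

With probability at least $1-T^{-2}$, the $T$ arriving types are distinct. They can then all be assigned to the node that they form. So $\E[\OPT]\ge T-1$.

An online policy can use a node twice only if an arriving type belongs to a node used earlier. Those nodes contain at most $T^2$ types in total. So, with probability at least $1-1/T$, the policy uses each node at most once.

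\emph{Distinct nodes overload a resource.} Let $x=\alpha\sqrt{2(1-p)BL'}$ and $M=\lceil qx\rceil$. Choose the sets $C_{P,k}$ independently and uniformly. Fix $T-M$ pairs $(i,P)$ with $i\in P$ and distinct nodes $P$. The loads that they place on the $d$ resources are independent $\mathrm{Bin}(T-M,p)$ variables, with mean $B-x+O(1)$ and variance $(1+o(1))(1-p)B$.

We use the moderate deviation principle \citep[Theorem~3.7.1]{dz}. For fixed $p$, if $z\to\infty$ and $z=o(\sqrt n)$, then a $\mathrm{Bin}(n,p)$ variable exceeds its mean by more than $z$ standard deviations with probability $e^{-(1+o(1))z^2/2}$. So each load exceeds $B$ with probability $e^{-(\alpha^2+o(1))L'}$. The probability that none does is at most
\[
\exp\big(-d\,e^{-(\alpha^2+o(1))L'}\big)=\exp\big(-B^2e^{(1-\alpha^2-o(1))L'}\big)\le\exp\big(-B^{3-\alpha^2-o(1)}\big).
\]
There are at most $(T^4)^{(T+1)T}=\exp(O(B^2\ln B))$ such collections of pairs. For large $B$, some choice of the sets $C_{P,k}$ therefore makes all of them infeasible. Fix that choice.

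Every policy then has $\E[\ALG]\le T-M+1$. Its loss is at least
\[
\frac{M-2}T=(1-o(1))\,\alpha\sqrt{\frac{2(1-p)L'}B}.
\]
Take $q$ large and $\alpha$ close to $1$.\qed

\section{Probabilistic Inequalities}\label{ec:tools}

We use the standard Gaussian maximal inequalities. If $G\in\R^d$ is a centered Gaussian vector with coordinate variances at most $v$, then $\E\phi(G)\le\sqrt{2vL}$ and $\E\nm G^2=O(vL)$.

\begin{lemma}\label{lem:max}
Let $v>0$. If $\E e^{\theta Y_k}\le e^{v\psi(\theta)}$ for all $k\le d$ and $\theta\in(0,1)$, then $\E\phi(Y)\le\sqrt{2vL}+L$. The hypothesis holds if each $Y_k$ is a sum of independent centered variables in $[-1,1]$ with total variance at most $v$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $e^{\theta\E\phi(Y)}\le(d+1)e^{v\psi(\theta)}$. Since $\psi(\theta)\le\theta^2/(2(1-\theta))$,
\[
\E\phi(Y)\le\frac L\theta+\frac{v\theta}{2(1-\theta)}.
\]
Take $1/\theta=1+\sqrt{v/(2L)}$. The last claim follows from $e^{\theta x}\le1+\theta x+\psi(\theta)x^2$ for $|x|\le1$.
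\end{proof}

\begin{lemma}\label{lem:couple}
Let $X_1,\dots,X_n$ be independent centered vectors in $[-1,1]^d$ with $\sum_t\E X_{tk}^2\le2B$ for every $k$. Then $X=\sum_tX_t$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that
\[
\E\nm{X-G}=O\big((dB)^{1/3}\sqrt L\big).
\]
The vector $G$ can be generated from $X$ and independent randomness.
\end{lemma}

\begin{proof}
By Kantorovich--Rubinstein duality, the minimum of $\E\nm{X-G}$ over couplings equals the supremum of $|\E F(X)-\E F(G)|$ over functions $F$ that are $1$-Lipschitz for $\nm\cdot$. Fix such an $F$. Let $F_\sigma(y)=\E F(y+\sigma Z)$, where $Z\sim\mathcal N(0,I)$. Then $|F-F_\sigma|=O(\sigma\sqrt L)$.

Placing one directional derivative on $F$ and two on the Gaussian density gives
\[
|\partial_x^3F_\sigma(y)|=\sigma^{-2}\Big|\E\big[\partial_xF(y+\sigma Z)\big((x\cdot Z)^2-\|x\|_2^2\big)\big]\Big|\le2\sigma^{-2}\nm x\|x\|_2^2 .
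\]
Replace the $X_t$ one at a time by independent centered Gaussian vectors $G_t$ with the same covariances. The Taylor terms of order at most two cancel, so
\[
|\E F_\sigma(X)-\E F_\sigma(G)|\le\frac1{3\sigma^2}\sum_t\E\big[\nm{X_t}\|X_t\|_2^2+\nm{G_t}\|G_t\|_2^2\big].
\]
We have $\nm{X_t}\le1$. By the Cauchy--Schwarz inequality, $\E[\nm{G_t}G_{tk}^2]=O(\sqrt L)\,\E X_{tk}^2$. The right side is therefore $O(\sigma^{-2}dB\sqrt L)$, and we take $\sigma=(dB)^{1/3}$. For the last claim, draw $G$ from its conditional law given $X$ under an optimal coupling.
\end{proof}

\end{document}
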